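\documentclass[10pt]{article}
\usepackage[total={6in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino,microtype,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\I{\mathbf{I}} \def\J{\mathbf{J}}
\def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\P{\mathbf{P}} \def\Q{\mathbf{Q}}
\def\R{\mathbf{R}} \def\S{\mathbf{S}} \def\U{\mathbf{U}} \def\V{\mathbf{V}}
\def\W{\mathbf{W}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\bPi{\mathbf{\Pi}} \def\bPsi{\mathbf{\Psi}}
\def\bSig{\mathbf{\Sigma}} \def\bDel{\mathbf{\Delta}}
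\def\b{\boldsymbol{b}} \def\d{\boldsymbol{d}} \def\e{\boldsymbol{e}}
\def\m{\boldsymbol{m}} \def\q{\boldsymbol{q}} \def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}} \def\w{\boldsymbol{w}} \def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}} \def\z{\boldsymbol{z}} \def\ze{\mathbf{0}}
\def\bd{\boldsymbol{\delta}} \def\bz{\boldsymbol{\zeta}}
\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Sharpness of Contraction Factors for\\ Plug-and-Play Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Athalye, Chaudhury, and Kumar proved linear convergence of plug-and-play (PnP) ISTA and ADMM by showing that the update operators are contractions. The resulting contraction factors are typically very close to one. How much faster than these factors can the algorithms really be? We answer this question for symmetric denoisers and forward models of norm at most one; the lower bounds also cover inpainting with kernel denoisers. For PnP-ISTA with step size $\gamma\in(0,2)$, and for PnP-ADMM with parameter $\rho\leq1$, the distance of the true rate from one exceeds that of the contraction factor by at most the factors $2/(2-\gamma)$ and $1+2\rho$. Both are optimal. For PnP-ADMM with $\rho>1$, we determine exactly the best lower bound on the rate implied by a lower bound on the contraction factor, and find that it is discontinuous. There is an explicit threshold, about $1-1/(8\rho^2)$ for large $\rho$, at which the rate is forced to be at least about $1-1/(2\rho)$. Just below the threshold, the rate can be as small as about $1/(2\rho)$. With specially constructed denoisers, a jump occurs at the same threshold in superresolution, and the order $\rho^{-2}$ is attained in inpainting.
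\end{abstract}

\section{Introduction}

In a linear inverse problem, an image with $n$ pixels has to be estimated from data $\b$ produced by a known forward model $\A\in\Re^{m\times n}$. The fit to the data is measured by
\begin{equation}
\label{eq:loss}
f(\x)=\frac12\|\A\x-\b\|_2^2 .
\end{equation}
Plug-and-play (PnP) methods regularize the problem by alternating a gradient or proximal step on $f$ with a denoiser \cite{venkat,sreehari}. If the denoiser is a matrix $\W$, the error evolves by repeated multiplication with a fixed matrix. We call this matrix $\P$ for PnP-ISTA and $\R$ for PnP-ADMM.

Convergence has been approached through both the spectral radius $\varrho$ and the norm of these matrices. Conditions for $\varrho<1$ are given in \cite{gavaskar,banerjee}. Athalye, Chaudhury, and Kumar \cite{ack} characterized when $\|\P\|_2<1$ and $\|\R\|_2<1$ for symmetric denoisers, and proved contractivity in a weighted norm for inpainting with kernel denoisers. Sinha et al.\ \cite{sinha} extended this to scaled algorithms and bounded the contraction factors from above. These factors are barely below one: in the sparse inpainting experiment of \cite[Table 1]{ack}, they range from $0.9996$ to $0.9999$. This could mean that the algorithms are slow, or that the norm is badly chosen. Since $\varrho$ is the infimum of all induced norms \cite{horn}, deciding between the two requires a \emph{lower} bound on the spectral radius in terms of the contraction factor.

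No such bound holds for general matrices. The relation is known when the two steps are orthogonal projections, where both quantities are determined by an angle \cite{kayalar,bauschke}. Closest to our setting, Demanet and Zhang \cite{demanet} computed the rate of Douglas--Rachford splitting for a projection and a damped projection, and showed that damping can accelerate it. Their problem splits into $2\times2$ blocks, which a general pair $(\W,\A)$ does not. The tightness results for ADMM in \cite{giselsson,nishihara} exhibit a slow instance in a class of problems, whereas we need a statement about every instance. We are not aware of earlier bounds of this kind for general denoisers and forward models.

We prove the following for symmetric denoisers and $\|\A\|_2\leq1$.
\begin{enumerate}[label=(\roman*)]
\item For PnP-ISTA with $0<\gamma<2$, and for PnP-ADMM with $\rho\leq1$, no change of norm improves the contraction gap in \cite{ack} by more than a constant factor. We find the best constants (Theorem~\ref{thm:small}).
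\item For PnP-ADMM with $\rho>1$, we compute $\inf\{\varrho(\R):\|\R\|_2\geq t\}$ for every $t\in[0,1)$ (Theorem~\ref{thm:main}). It is constant below an explicit threshold $\kappa$ and jumps at $\kappa$. For example, let $\rho=25$. A contraction factor of $0.9999$ forces $\varrho(\R)>0.994$, while a contraction factor above $0.9998$ is compatible with $\varrho(\R)=0.02$.
\item The threshold $\kappa$ cannot be lowered for $2\times$ superresolution with a suitable two-tap blur (Theorem~\ref{thm:sr}). For inpainting with kernel denoisers, to which our lower bounds also apply, it has the correct order as $\rho\to\infty$ (Theorem~\ref{thm:inp}).
\end{enumerate}

Section~\ref{sec:bg} fixes the setting. The results are stated in Section~\ref{sec:results} and evaluated numerically in Section~\ref{sec:num}. The proofs are collected in the Appendix.

\section{Background}
\label{sec:bg}

We write $\e$ for the all-ones vector, $\sigma(\cdot)$ for the spectrum, and $\preceq$ for the semidefinite order. PnP-ISTA with step size $\gamma$ is the iteration $\x_{k+1}=\W(\x_k-\gamma\nabla f(\x_k))$. Its linear part is
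\begin{equation}
\P=\W\G,\qquad \G=\I-\gamma\A^\top\!\A .
\end{equation}
PnP-ADMM with parameter $\rho>0$ is the iteration
\[
\x_{k+1}=\prox_{\rho f}(\y_k-\z_k),\qquad \y_{k+1}=\W(\x_{k+1}+\z_k),\qquad \z_{k+1}=\z_k+\x_{k+1}-\y_{k+1}.
\]
For $k\geq1$, the variable $\u_k=\y_k+\z_k$ satisfies $\y_k=\W\u_k$ and follows an affine recursion \cite[Proposition 1]{ack} with linear part
\begin{equation}
\R=\tfrac12(\I+\J),\qquad \J=\F\V,\qquad \F=2(\I+\rho\A^\top\!\A)^{-1}-\I,\qquad \V=2\W-\I .
\end{equation}

We use the two classes of denoisers from \cite{ack}. A \emph{symmetric denoiser} is a symmetric positive semidefinite matrix $\W$ with nonnegative entries and $\W\e=\e$. A \emph{kernel denoiser} is a matrix $\W=\D^{-1}\K$ having $1$ as a simple eigenvalue, where $\K$ is nonnegative and symmetric positive semidefinite, and $\D=\diag(\K\e)$ is invertible. Our lower bounds need only the following properties.

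\begin{definition}
The pair $(\W,\A)$ is admissible if $\W$ is symmetric, $\ze\preceq\W\preceq\I$, $1\in\sigma(\W)$, and $\|\A\|_2\leq1$.
\end{definition}

The last condition is a normalization, since rescaling $\A$ is the same as rescaling $\gamma$ and $\rho$. It holds for inpainting, deblurring, and superresolution \cite{ack}. Under this normalization, every symmetric denoiser gives an admissible pair.

\begin{remark}
\label{rmk:kernel}
In inpainting, $\A$ is diagonal with entries in $\{0,1\}$. For a kernel denoiser, the norm used in \cite[Theorem 3]{ack} is $\|\Q\|_\D=\|\D^{1/2}\Q\D^{-1/2}\|_2$. Conjugation by $\D^{1/2}$ turns $\P$ and $\R$ into the operators of the admissible pair $(\W_0,\A)$, where $\W_0=\D^{-1/2}\K\D^{-1/2}$. Hence all our bounds for admissible pairs hold in this setting with $\|\cdot\|_\D$ in place of $\|\cdot\|_2$. The scaled algorithms of \cite{sinha} are covered in the same way by the pair $(\W_0,\A\D^{-1/2})$, whenever $\|\A\D^{-1/2}\|_2\leq1$.
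\end{remark}

Throughout, we put
\[
a=\frac{\rho}{1+\rho},\qquad \E=\I-(\I+\rho\A^\top\!\A)^{-1}.
\]
For an admissible pair, $\F$, $\V$, $\J$, and $\R$ have norm at most one, and
\begin{equation}
\label{eq:RE}
\ze\preceq\E\preceq a\I,\qquad \F=\I-2\E,\qquad \R=\E+\F\W .
\end{equation}
In particular, $\W$ cannot annihilate an eigenvector of $\R$ whose eigenvalue has modulus greater than $a$. Such slow modes of $\u_k$ are therefore visible in the reconstruction $\y_k$.

\section{Results and Discussion}
\label{sec:results}

We start with an example in the plane. For $s\in[0,a]$, let $\tau(s)$ be the larger root of $(1-t)(t+a)=s$, that is,
\begin{equation}
\tau(s)=\frac12\Big(1-a+\sqrt{(1+a)^2-4s}\Big).
\end{equation}
This function decreases strictly from $\tau(0)=1$ to $\tau(a)=1-a$.

\begin{lemma}
\label{lem:plane}
Let $\w,\q\in\Re^2$ be unit vectors, $\W=\w\w^\top$, $\A^\top\!\A=\q\q^\top$, and $s=a(\w^\top\q)^2$. Then
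\[
\|\R\|_2=\tau(s),\qquad \det(\lambda\I-\R)=(\lambda-1)(\lambda-a)+s(2\lambda-1).
\]
\end{lemma}

The eigenvalue computation is essentially that of \cite{demanet}. The next lemma compares an arbitrary admissible pair with this example. It reduces our problem to one in two scalar variables, whatever the dimension.

\begin{lemma}
\label{lem:core}
Let $(\W,\A)$ be admissible, $\rho>0$, and $r>\max\{a,1/2,\varrho(\R)\}$. Put $c=(2r-1)/(r-a)$. Then there exist $\omega\in[0,1]$ and $s\in[0,a]$ such that
\begin{equation}
\label{eq:core}
\|\R\|_2\leq(1-\omega)\,a+\omega\max\{a,\tau(s)\}\qquad\text{and}\qquad \omega(1-cs)<r .
\end{equation}
\end{lemma}

\subsection{PnP-ISTA, and PnP-ADMM with Small $\rho$}

We always have $1-\|\Q\|_2\leq1-\varrho(\Q)$. Our first theorem reverses this inequality.

\begin{theorem}
\label{thm:small}
Let $(\W,\A)$ be admissible, $0<\gamma<2$, and $0<\rho\leq1$. Then
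\[
1-\varrho(\P)\leq\frac{2}{2-\gamma}\,\big(1-\|\P\|_2\big),\qquad
1-\varrho(\R)\leq(1+2\rho)\big(1-\|\R\|_2\big).
\]
For each such $\gamma$ and $\rho$, the constants are the smallest possible, even for inpainting with a symmetric denoiser.
\end{theorem}

Thus, for $\gamma,\rho\leq1$, the contraction factors of \cite{ack} give the true gap to within a factor of two for PnP-ISTA and three for PnP-ADMM, on every instance.

\subsection{PnP-ADMM with Large $\rho$}

When $\rho>1$, both $\F$ and $\V$ can be indefinite, and the answer is quite different. Define
\begin{equation}
\beta=\sqrt{\frac{\rho-1}{\rho+1}},\qquad r_\pm=\frac{1\pm\beta}{2},\qquad \kappa=\tau\Big(\frac{(1-\beta)^2}{4}\Big).
\end{equation}
Note that $a=(1+\beta^2)/2$, so $r_-<1/2<a<r_+$. As $\rho\to\infty$, we have $1-\beta\sim1/\rho$, and hence
\[
r_-=1-r_+\sim\frac1{2\rho},\qquad 1-\kappa=\frac{(1-\beta)^2}{4(\kappa+a)}\sim\frac{1}{8\rho^2}.
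\]
In Lemma~\ref{lem:plane}, a number $r>1/2$ is an eigenvalue exactly when $s$ equals
\[
\varphi(r)=\frac{(1-r)(r-a)}{2r-1}=\frac14\Big(1+\beta^2-\mu-\frac{\beta^2}{\mu}\Big),\qquad \mu=2r-1 .
\]
On $[r_+,1]$, the function $\varphi$ decreases strictly from $(1-\beta)^2/4$ to $0$. Hence $\tau\circ\varphi$ is an increasing bijection from $[r_+,1]$ onto $[\kappa,1]$. We denote its inverse by $\Lambda$. Explicitly, $\Lambda(t)$ is the larger root $r$ of
\begin{equation}
\label{eq:Lambda}
(1-r)(r-a)=(2r-1)(1-t)(t+a).
\end{equation}
The following is our main result.

\begin{theorem}
\label{thm:main}
Let $\rho>1$.
\begin{enumerate}[label=(\roman*)]
\item Every admissible pair satisfies $\varrho(\R)\geq r_-$.
\item Every admissible pair with $\|\R\|_2\geq\kappa$ satisfies $\varrho(\R)\geq\Lambda(\|\R\|_2)\geq r_+$. For each $t\in[\kappa,1)$, there are a symmetric denoiser and a forward model of unit norm with $\|\R\|_2=t$ and $\varrho(\R)=\Lambda(t)$.
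\item For each $\lambda_0\in(r_-,r_+)$ and $\varepsilon>0$, there are a symmetric denoiser and a forward model of unit norm with $\sigma(\R)=\{\lambda_0\}$ and $\kappa-\varepsilon<\|\R\|_2<\kappa$.
\end{enumerate}
Consequently, over all dimensions, symmetric denoisers, and forward models with $\|\A\|_2\leq1$,
\[
\inf\big\{\varrho(\R):\|\R\|_2\geq t\big\}=
\begin{cases}
r_-, & 0\leq t<\kappa,\\
\Lambda(t), & \kappa\leq t<1 .
\end{cases}
\]
\end{theorem}

The infimum jumps by $r_+-r_-=\beta$ at $t=\kappa$. Above the threshold, the planar example is extremal. Below it, a lower bound on the contraction factor adds nothing to the universal bound in (i).

The denoiser constructed in (iii) is singular and reducible. This is inessential: $(1-2\eta)\W+\eta\I+\eta\,\e\e^\top/n$ is a nonsingular symmetric denoiser with positive entries, and it changes $\sigma(\R)$ and $\|\R\|_2$ arbitrarily little as $\eta\downarrow0$.

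\begin{corollary}
\label{cor:ratio}
Let $\rho>1$. For admissible pairs with $\kappa\leq\|\R\|_2<1$, the ratio $(1-\varrho(\R))/(1-\|\R\|_2)$ is at most $4(\rho+1)$. Its supremum over admissible pairs with $\|\R\|_2<\kappa$ is $r_+/(1-\kappa)$, which is asymptotic to $8\rho^2$ as $\rho\to\infty$.
\end{corollary}

The first claim follows from \eqref{eq:Lambda}, since $t+a\leq2$ and $(2r-1)/(r-a)\leq2/(1-\beta)\leq2(\rho+1)$ for $r\geq r_+$. The second follows from parts (i) and (iii).

The spectral radius is an asymptotic quantity, so one may ask whether the gain in (iii) appears within a useful number of iterations. It does.

\begin{proposition}
\label{prop:finite}
For every admissible pair and $\rho>0$, we have $\|\R^k\|_2\geq1-k\,(1-\|\R\|_2^2)^{1/2}$ for all $k\geq0$. For every $\rho>1$, there are a symmetric denoiser and a forward model of unit norm such that
\[
\|\R\|_2\geq1-\frac{11}{\rho^2}\qquad\text{and}\qquad \|\R^k\|_2\leq4^{\rho+3}\,(3/4)^k\quad\text{for all }k\geq0 .
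\]
\end{proposition}

On this instance, for large $\rho$, the contraction mapping theorem needs order $\rho^2\log(1/\delta)$ iterations to certify that the error has shrunk by a factor $\delta$. In fact $O(\rho+\log(1/\delta))$ iterations suffice. By the first inequality, the term of order $\rho$ is necessary.

\subsection{Superresolution and Inpainting}

In Theorem~\ref{thm:main}(iii), we are free to design $\A$. The next two results show that large gaps also occur for forward models of the types considered in \cite{ack}. Both are stated for one-dimensional signals.

\begin{theorem}
\label{thm:sr}
Let $\rho>1$ and $\varepsilon>0$. Let $\B$ be the circulant blur with taps $(1,\beta)/(1+\beta)$, let $\S$ retain every second sample, and let $\A=\S\B/\|\S\B\|_2$. For all sufficiently large even $n$, there is a symmetric denoiser with positive entries such that
\[
\varrho(\R)\leq\tfrac12+\varepsilon\qquad\text{and}\qquad\|\R\|_2\geq\kappa-\varepsilon .
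\]
\end{theorem}

Since $1/2<r_+$, the threshold $\kappa$ is exact for this problem. The mechanism is simple. Before a small correction to the denoiser, $\J$ carries the error along a chain of pixels and absorbs it at the ends. One iteration cannot detect the ends from the middle of the chain, so the norm stays large.

\begin{theorem}
\label{thm:inp}
There are absolute constants $C$ and $\rho_0$ with the following property. Let $\rho\geq\rho_0$, and consider inpainting on $\lfloor\rho^2/4\rfloor+1$ pixels, of which every second one is observed. There is a nonsingular kernel denoiser, with $\K_{ij}=0$ for $|i-j|>2$, such that
\[
\sigma(\R)=\{1/2\}\qquad\text{and}\qquad\|\R\|_\D\geq1-C/\rho^2 .
\]
\end{theorem}

This example satisfies all the hypotheses of \cite[Theorem 3]{ack}. The order $\rho^{-2}$ is optimal, because $\sigma(\R)=\{1/2\}$ forces $\|\R\|_\D<\kappa$ by Theorem~\ref{thm:main}(ii) and Remark~\ref{rmk:kernel}.

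\section{Numerical Results}
\label{sec:num}

The numbers in this section are evaluations of the formulas above; no new reconstruction experiments are involved.

The six contraction factors in \cite[Table 1]{ack} were computed for inpainting with nonlocal means, with $\gamma$ and $\rho$ in $\{0.25,0.5,0.75\}$. Theorem~\ref{thm:small} applies to all of them. Allowing for rounding in the reported values, it gives a spectral radius of at least $0.9992$ in each case. The slowness suggested by that table is therefore real, and no other norm would remove it.

\begin{table}[htbp]
\centering
\caption{The threshold $\kappa$, and the infimum in Theorem~\ref{thm:main} on the two sides of the jump.}
\label{tab:jump}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$\rho$ & $\kappa$ & $r_-$ (for $t<\kappa$) & $r_+$ (at $t=\kappa$)\\ \hline
2 & 0.972760 & 0.2113 & 0.7887\\
5 & 0.995397 & 0.0918 & 0.9082\\
10 & 0.998806 & 0.0477 & 0.9523\\
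25 & 0.999804 & 0.0196 & 0.9804\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:jump} shows the jump for several $\rho>1$. The example in the Introduction comes from its last row, together with $\Lambda(0.9999)\approx0.99404$ at $\rho=25$.

\section{Conclusion}

We determined how much the contraction factors of \cite{ack} can be improved by a change of norm. For PnP-ISTA, and for PnP-ADMM with $\rho\leq1$, the possible gain is an explicit constant. For $\rho>1$, it is $O(\rho)$ above the threshold $\kappa$ and reaches about $8\rho^2$ just below it. For large $\rho$, a contraction factor below $\kappa$ is thus not by itself evidence that PnP-ADMM is slow.

The lower bounds apply to practical denoisers such as nonlocal means in the settings described in Section~\ref{sec:bg}. The denoisers in our examples, however, are constructed for the purpose, and we do not claim that natural images produce gaps of this size. We have also not determined the exact threshold when $\A$ is restricted to inpainting masks or to deblurring.

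\appendix
\section{Appendix}

\textbf{Notation}: $\lambda_{\max}$ is the largest eigenvalue of a symmetric matrix, and $\bd_i$ is the $i$th coordinate vector. The eigenvalues $\lambda$ of $\R$ and $\mu$ of $\J$ are related by $\mu=2\lambda-1$. For an orthogonal projection $\bPi$, the matrix $2\bPi-\I$ is orthogonal, and $\F=\I-2\E$ gives
\begin{equation}
\label{eq:reflect}
(\E+\F\bPi)(2\bPi-\I)=\bPi-\E .
\end{equation}

\subsection{Proof of Lemma \ref{lem:plane}}
\begin{proof}
Here $\E=a\q\q^\top$. By \eqref{eq:reflect}, $\R\V=\w\w^\top-a\q\q^\top$. This symmetric matrix has trace $1-a>0$ and determinant $s-a$. Its eigenvalues are thus the roots of $(1-t)(t+a)=s$, and its norm is the larger root. Hence $\|\R\|_2=\tau(s)$. Since $\det\V=-1$, we have $\det\R=a-s$. By \eqref{eq:RE}, the trace of $\R$ is $a+1-2s$. This gives the characteristic polynomial.
\end{proof}

For $\rho>1$, the same polynomial can be written as
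\begin{equation}
\label{eq:planeJ}
\det(\mu\I-\J)=\mu^2-(1+\beta^2-4s)\mu+\beta^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:core}}
\begin{proof}
We first turn the spectral hypothesis into a matrix inequality. For $\lambda>a$, the matrix $\bPsi_\lambda=(\lambda\I-\E)^{-1}\F$ is symmetric. We claim that
\begin{equation}
\label{eq:test}
\lambda_{\max}\big(\W^{1/2}\bPsi_r\W^{1/2}\big)<1 .
\end{equation}
The function $\lambda\mapsto\lambda_{\max}(\W^{1/2}\bPsi_\lambda\W^{1/2})$ is continuous and tends to $0$ as $\lambda\to\infty$. If \eqref{eq:test} failed, it would equal $1$ at some $\lambda\geq r$. Then $\bPsi_\lambda\W\y=\y$ for some $\y\neq\ze$, which means $\R\y=\lambda\y$ by \eqref{eq:RE}. This contradicts $r>\varrho(\R)$.

For $0\leq u\leq a$, we have
\[
\frac{1-2u}{r-u}=\frac1r-\frac{(2r-1)u}{r(r-u)}\geq\frac{1-cu}{r}.
\]
Therefore $\bPsi_r\succeq(\I-c\E)/r$.

Next, we reduce to a denoiser of rank one. Let $\x$ be a unit vector with $\|\R\x\|_2=\|\R\|_2$. If $\W\x=\ze$, then $\|\R\|_2\leq a$, and we take $\omega=s=0$. Otherwise, put
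\[
\w=\frac{\W\x}{\|\W\x\|_2},\qquad \omega=\frac{\|\W\x\|_2^2}{\x^\top\W\x}\in(0,1],\qquad s=\w^\top\E\w,\qquad\bPi=\w\w^\top .
\]
Testing \eqref{eq:test} on $\W^{1/2}\x/\|\W^{1/2}\x\|_2$ gives $1>\omega\,\w^\top\bPsi_r\w\geq\omega(1-cs)/r$. This is the second inequality in \eqref{eq:core}.

By construction, $\W\x=\omega\bPi\x$. Hence $\R\x=(1-\omega)\E\x+\omega(\E+\F\bPi)\x$, and \eqref{eq:reflect} yields
\[
\|\R\|_2\leq(1-\omega)\,a+\omega\|\bPi-\E\|_2 .
\]
Clearly $\bPi-\E\succeq-a\I$. It remains to show that $\bPi-\E\preceq t\I$ for $t=\tau(s)>0$. This is equivalent to $\w^\top(t\I+\E)^{-1}\w\leq1$. On $[0,a]$ we have $1/(t+u)\leq1/t-u/(t(t+a))$, and so
\[
\w^\top(t\I+\E)^{-1}\w\leq\frac1t\Big(1-\frac{s}{t+a}\Big)=1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}
\begin{remark}
\label{rmk:inertia}
If the pair is admissible and $\F\succeq\ze$, then $\varrho(\R)\geq1/2$. Indeed, if $\F$ is singular, then $0\in\sigma(\J)$. Otherwise $\J$ is similar to $\F^{1/2}\V\F^{1/2}$, which has a positive eigenvalue because $\V$ has one.
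\end{remark}

\begin{proof}
\emph{PnP-ISTA.} Let $r=\varrho(\P)$ and $t=1-(2-\gamma)(1-r)/2>0$, so that $2t-\gamma=(2-\gamma)r$. Since $\sigma(\G)\subseteq[1-\gamma,1]$, we have $\G^2\preceq(2-\gamma)\G-(1-\gamma)\I$. Since $\W^{1/2}\G\W^{1/2}$ has the same eigenvalues as $\P$, we have $\W\G\W\preceq r\W$. Hence
\[
\P\P^\top=\W\G^2\W\preceq(2-\gamma)r\W-(1-\gamma)\W^2=t^2\I-(t\I-\W)^2-\gamma\W(\I-\W)\preceq t^2\I .
\]
Thus $\|\P\|_2\leq t$, which is the first inequality.

\emph{PnP-ADMM.} We may assume $\varrho(\R)<1$. As $\rho\leq1$, we have $a\leq1/2$ and $\F\succeq\ze$. By Remark~\ref{rmk:inertia}, Lemma~\ref{lem:core} applies to every $r\in(\varrho(\R),1]$. For such $r$,
\[
c=2-\frac{1-2a}{r-a}\leq\frac1{1-a}.
\]
Moreover, $\tau(s)\geq1-a\geq a$ and $1-\tau(s)=s/(\tau(s)+a)\geq s/(1+a)$. The two inequalities in \eqref{eq:core} now give
\[
1-\|\R\|_2\geq(1-\omega)(1-a)+\frac{\omega s}{1+a},\qquad 1-r<(1-\omega)+\frac{\omega s}{1-a}.
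\]
Multiplying the first by $(1+a)/(1-a)=1+2\rho$, we get $1-r\leq(1+2\rho)(1-\|\R\|_2)$. Now let $r\downarrow\varrho(\R)$.

\emph{Sharpness.} Take $\W=\e\e^\top/n$, observe a fraction $\theta\in(0,1)$ of the pixels, and let $\theta\to0$. Then $\varrho(\P)=|1-\gamma\theta|$ and $\|\P\|_2^2=1-\gamma(2-\gamma)\theta$, so the ratio of the gaps tends to $2/(2-\gamma)$.

For $\R$, the indicators of the observed and unobserved pixels span a plane that is invariant under $\W$ and $\A$. Lemma~\ref{lem:plane} applies there with $s=a\theta$. On the orthogonal complement, $\R=\E$ has norm at most $a$. Hence $1-\|\R\|_2\sim s/(1+a)$ and $1-\varrho(\R)\sim s/(1-a)$, and the ratio tends to $1+2\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i)]
Suppose $\varrho(\R)<r_-$. Then every eigenvalue $\mu$ of $\V\F=\J^\top$ satisfies $|1+\mu|<1-\beta$, and so $|\mu|>\beta$. Since $\sigma(\F)\subseteq[-\beta^2,1]$, we have $\F^2\preceq\beta^2\I+(1-\beta^2)\F$. For any complex eigenvector $\v$ of $\V\F$, it follows that
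\[
\beta^2\|\v\|_2^2<\|\V\F\v\|_2^2\leq\|\F\v\|_2^2\leq\beta^2\|\v\|_2^2+(1-\beta^2)\,\v^*\F\v .
\]
Thus $[\v,\v]>0$ for every eigenvector, where $[\u,\v]=\v^*\F\u$.

We finish with a standard argument for indefinite forms \cite{gohberg}. The matrix $\V\F$ is self-adjoint for $[\cdot,\cdot]$. Its eigenvalues are real, because $\mu[\v,\v]$ is real. It has no Jordan chain, because $\v=(\V\F-\mu\I)\u$ would give $[\v,\v]=[\u,(\V\F-\mu\I)\v]=0$. Its eigenspaces therefore span the whole space. They are mutually orthogonal for the form, which is positive definite on each of them. Hence $\F$ is positive definite, and Remark~\ref{rmk:inertia} gives $\varrho(\R)\geq1/2>r_-$, a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $r\in[r_+,1]$ and $s_0=\varphi(r)$. We show that
\begin{equation}
\label{eq:contra}
\varrho(\R)<r\quad\Longrightarrow\quad\|\R\|_2<\tau(s_0).
\end{equation}
Taking $r=\Lambda(\|\R\|_2)$ then gives the lower bound.

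Let $c,\omega,s$ be as in Lemma~\ref{lem:core}. Since $a>1/2$, we now have
\[
c=2+\frac{2a-1}{r-a}\geq\frac1{1-a},\qquad s_0=\frac{1-r}{c}<2a(1-a).
\]
The value of $(1-t)(t+a)$ at $t=a$ is $2a(1-a)$, so $\tau(s_0)>a$. If $s>s_0$, the conclusion of \eqref{eq:contra} is immediate from \eqref{eq:core}.

If $s\leq s_0$, then $\tau(s)>a$ and $1-cs\geq r>0$. By \eqref{eq:core},
\[
\|\R\|_2-a\leq\omega\,(\tau(s)-a)<r\,g(s),\qquad g(s):=\frac{\tau(s)-a}{1-cs}.
\]
As $r\,g(s_0)=\tau(s_0)-a$, it suffices to show that $g$ increases on $[0,s_0]$. We have $\tau'=-1/(2\tau+a-1)<0$ and $s=(1-\tau)(\tau+a)$. Therefore $g'$ has the sign of
\[
c\big[(\tau-a)(2\tau+a-1)+s\big]-1=c\big[(\tau-a)^2+2a(1-a)\big]-1\geq2a-1>0 .
\]
This proves \eqref{eq:contra}.

For equality, let $r=\Lambda(t)$. In Lemma~\ref{lem:plane}, take $\w=\e/\sqrt2$ and $\A=\q^\top$, with $\q$ chosen so that $s=\varphi(r)$. Then $\|\R\|_2=t$. By \eqref{eq:planeJ}, the eigenvalues of $\J$ are $\mu=2r-1\geq\beta$ and $\beta^2/\mu\in(0,\mu]$. Hence $\varrho(\R)=r$.
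\end{proof}

For part (iii), we couple many planar examples by a rank-one term that moves all eigenvalues to one point. Assigning eigenvalues through the interlacing argument of Hermite and Biehler is a known technique for non-Hermitian perturbations of Jacobi matrices; see \cite{kozhan} and the related inverse problem in \cite{arlinskii}. Here we must also preserve the form $\J=\F\V$ and control the norm.

\begin{proof}[Proof of (iii)]
Let $\mu_0=2\lambda_0-1\in(-\beta,\beta)$ and $N\geq3$. Put
\[
h(\mu)=\frac{(\mu-\mu_0)^{2N}}{\mu^N},\qquad z=\mu+\frac{\beta^2}{\mu},\qquad
\ell(\mu)=\frac{(\mu+1)(\mu-\beta^2)}{\mu}=\mu-\frac{\beta^2}{\mu}+1-\beta^2 .
\]

\emph{Step 1: two interlacing polynomials.} Split $h$ into its even and odd parts under $\mu\mapsto\beta^2/\mu$. The even part is a polynomial in $z$, and the odd part is $\mu-\beta^2/\mu$ times a polynomial in $z$. Consequently,
\begin{equation}
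\label{eq:split}
h(\mu)=p_0(z)+\ell(\mu)\,p_1(z)
\end{equation}
for real polynomials $p_0$ and $p_1$. Comparing the coefficients of $\mu^N$ in the two parts, we see that $p_0$ and $p_1$ have degrees $N$ and $N-1$, with leading coefficients $\alpha$ and $1-\alpha$, where
\[
\alpha=\tfrac12\big(1+(\mu_0/\beta)^{2N}\big)\in[\tfrac12,1).
\]

For $\mu=\beta e^{i\theta}$, we have $z=2\beta\cos\theta$ and $\operatorname{Im}h=2\beta\sin\theta\;p_1(z)$. On this circle, $h$ is nonzero and has argument $N\vartheta(\theta)$, where
\[
\vartheta(\theta)=\theta+2\arg\big(1-(\mu_0/\beta)e^{-i\theta}\big),\qquad
\vartheta'(\theta)=\frac{\beta^2-\mu_0^2}{|\beta e^{i\theta}-\mu_0|^2}>0 .
\]
Thus $\vartheta$ is an increasing homeomorphism of $[0,\pi]$ that does not depend on $N$. For $1\leq j<N$, put $\theta_j=\vartheta^{-1}(j\pi/N)$ and $z_j=2\beta\cos\theta_j$. Then $z_1>\dots>z_{N-1}$ are the zeros of $p_1$, and $p_0(z_j)$ has sign $(-1)^j$.

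Put also $z_0=1+\beta^2$ and $z_N=-z_0$. Evaluating \eqref{eq:split} at the two zeros of $\ell$ shows that $p_0(z_0)=h(\beta^2)\geq0$ and that $p_0(z_N)=h(-1)$ has sign $(-1)^N$. Hence $p_0$ has $N$ simple zeros, namely $x_1\in(z_1,z_0]$ and $x_j\in(z_j,z_{j-1})$ for $2\leq j\leq N$. In the partial fraction expansion
\begin{equation}
\label{eq:pf}
\frac{p_1(z)}{\prod_j(z-x_j)}=\sum_{j=1}^N\frac{\nu_j}{z-x_j},
\end{equation}
interlacing gives $\nu_j>0$, and the behavior at infinity gives $\sum_j\nu_j=1-\alpha$.

\emph{Step 2: the matrices.} Let $s_j=(1+\beta^2-x_j)/4\in[0,a)$. Write $\Re^{2N}$ as an orthogonal sum of $N$ planes. In the $j$th plane, choose unit vectors with $a(\w_j^\top\q_j)^2=s_j$. Define
\[
\A=\sum_j\q_j\q_j^\top,\qquad\bPi=\sum_j\w_j\w_j^\top,\qquad\v=\sum_j\sqrt{\nu_j}\,\w_j,\qquad\W=\bPi-\v\v^\top .
\]
The operators of the pair $(\bPi,\A)$ are block diagonal; denote their blocks by $\F_j$, $\J_j$, and $\R_j$. For the pair $(\W,\A)$,
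\[
\J=\Big(\bigoplus_j\J_j\Big)-2\F\v\v^\top,\qquad\R=\Big(\bigoplus_j\R_j\Big)-\F\v\v^\top .
\]

\emph{Step 3: the spectrum.} By \eqref{eq:planeJ}, $\det(\mu\I-\J_j)=\mu(z-x_j)$. We have $\J_j-2\F_j\w_j\w_j^\top=-\F_j$, and $\F_j$ has eigenvalues $1$ and $-\beta^2$. For large $|\mu|$, the determinant formula for a rank-one update therefore gives
\[
1+2\w_j^\top(\mu\I-\J_j)^{-1}\F_j\w_j=\frac{\det(\mu\I+\F_j)}{\det(\mu\I-\J_j)}=\frac{\ell(\mu)}{z-x_j}.
\]
Applying the same formula to $\J$, and then using \eqref{eq:pf} and \eqref{eq:split}, we obtain
\begin{align*}
\det(\mu\I-\J)&=\mu^N\prod_j(z-x_j)\,\Big[1+\sum_j\nu_j\Big(\frac{\ell(\mu)}{z-x_j}-1\Big)\Big]\\
&=\mu^N\big(p_0(z)+\ell(\mu)p_1(z)\big)=(\mu-\mu_0)^{2N}.
\end{align*}
Hence $\sigma(\R)=\{\lambda_0\}$. Since $\lambda_0<r_+$, part (ii) gives $\|\R\|_2<\kappa$.

\emph{Step 4: the norm.} Take a leading right singular vector of each of $\R_1$ and $\R_2$. Their span contains a unit vector orthogonal to $\v$, on which $\R$ agrees with $\bigoplus_j\R_j$. Since $x_1>x_2>z_2$, Lemma~\ref{lem:plane} gives
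\begin{equation}
\label{eq:normN}
\|\R\|_2\geq\tau(s_2)\geq\tau\Big(\frac{(1-\beta)^2}{4}+\beta\sin^2\frac{\theta_2}{2}\Big).
\end{equation}
As $N\to\infty$, we have $\theta_2=\vartheta^{-1}(2\pi/N)\to0$, so the right side tends to $\kappa$.

\emph{Step 5: a symmetric denoiser.} The eigenvalues of $\W$ are $1$, $\alpha$, and $0$, with multiplicities $N-1$, $1$, and $N$. Let $\M_k$ be the $k\times k$ matrix with all entries $1/k$. The direct sum of $N-2$ copies of $\M_2$ and the block $\alpha(\M_2\oplus\M_2)+(1-\alpha)\M_4$ is a symmetric denoiser with the same eigenvalues and multiplicities. It therefore equals $\Q\W\Q^\top$ for an orthogonal $\Q$. Passing to the pair $(\Q\W\Q^\top,\A\Q^\top)$ replaces $\R$ by $\Q\R\Q^\top$, which has the same spectrum and norm.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}
\begin{proof}
Let $\x$ be a unit vector with $\|\R\x\|_2=\|\R\|_2$. By the parallelogram law,
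\[
\|\R\x\|_2^2+\|\x-\R\x\|_2^2=\tfrac12\big(1+\|\J\x\|_2^2\big)\leq1 .
\]
Since $\|\x-\R^k\x\|_2\leq k\|\x-\R\x\|_2$, the first claim follows.

For the second, use the preceding construction with $\mu_0=0$ and $N=\lceil\rho\rceil+2$. Then $\theta_2=2\pi/N$. We have $1-\tau(s)\leq s$ and $1-\beta\leq1/\rho$, so \eqref{eq:normN} gives $1-\|\R\|_2\leq(1/4+\pi^2)/\rho^2\leq11/\rho^2$. Finally, $\J^{2N}=\ze$ and $\|\J\|_2\leq1$. Hence
\[
\|\R^k\|_2\leq2^{-k}\sum_{j<2N}\binom kj\leq2^{-k}\,4^N\sum_{j=0}^k\binom kj2^{-j}=4^N(3/4)^k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sr}}
\begin{proof}
Number the pixels so that the $i$th measurement involves the pair $(2i-1,2i)$. Then $\A^\top\!\A$ is block diagonal with blocks $\q\q^\top$, where $\q=(1,\beta)^\top/\sqrt{1+\beta^2}$. Since $2a=1+\beta^2$, each block of $\F$ equals
\[
\I-2a\q\q^\top=\begin{pmatrix}0&-\beta\\-\beta&1-\beta^2\end{pmatrix}.
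\]

Write $n=2N+2L$. We first define a matrix $\W_1$ that is stochastic except in two rows. It averages the pixels $2i$ and $2i+1$ for $1\leq i<N$, and it multiplies the pixels $1$ and $2N$ by $1/2$. On the last $2L$ pixels, it averages each pair $(2i-1,2i)$. Let $\J_1$ and $\R_1$ be the operators of $(\W_1,\A)$.

On the first $2N$ pixels, we have $\J_1\bd_1=\J_1\bd_{2N}=\ze$ and
\[
\J_1\bd_{2i}=-\beta\bd_{2i+2},\qquad\J_1\bd_{2i+1}=-\beta\bd_{2i-1}+(1-\beta^2)\bd_{2i}\qquad(1\leq i<N).
\]
This block is strictly triangular in the order $2N-1,\dots,3,1,2,4,\dots,2N$, so it is nilpotent. On each of the remaining pairs, \eqref{eq:planeJ} applies with $s=(1+\beta)^2/4$ and gives the double eigenvalue $-\beta$. Hence $\sigma(\R_1)=\{1/2,r_-\}$.

To bound the norm, take $\w=(1,-1)^\top/\sqrt2$ in Lemma~\ref{lem:plane}. Then $s=(1-\beta)^2/4$, so the planar operator has norm $\kappa$. Let $\bz\in\Re^2$ be a unit vector attaining it. Let $\x$ equal $(-1)^i\bz$ on the $i$th pair for $i\leq N$, and zero elsewhere. For $1<i<N$, the $i$th pair of $\W_1\x$ is $(-1)^i\w\w^\top\bz$, so the $i$th pair of $\R_1\x$ has length $\kappa$. Thus $\|\R_1\|_2\geq\kappa\sqrt{1-2/N}$. Fix $N\geq3$ so that this is at least $\kappa-\varepsilon/2$.

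The matrix $\R_1$ is a direct sum of copies of two fixed matrices. Hence $\|(\lambda\I-\R_1)^{-1}\|_2\leq C_1$ for $|\lambda|\geq1/2+\varepsilon$, with $C_1$ independent of $L$. Fix $\eta>0$ with $3\eta<\min\{1,\varepsilon/2,1/C_1\}$.

It remains to repair the two rows. Let $\d=\e-\W_1\e=(\bd_1+\bd_{2N})/2$. Let $\m$ equal $1/(2L)$ on the last $2L$ pixels and zero elsewhere. Define
\[
\W_2=\W_1+\d\m^\top+\m\d^\top-\m\m^\top,\qquad\W=(1-2\eta)\W_2+\eta\I+\eta\,\e\e^\top/n .
\]
Both matrices are symmetric and fix $\e$, because $\d^\top\e=\m^\top\e=1$. The entries of $\W_2$ are at least $-1/(4L^2)$, and $\|\W_2-\W_1\|_2\leq2/\sqrt L$. For all large $L$, it follows that $\W$ has positive entries, is positive semidefinite, and satisfies $\|\W-\W_1\|_2\leq3\eta$.

By \eqref{eq:RE}, $\|\R-\R_1\|_2\leq3\eta$. Therefore $\|\R\|_2\geq\kappa-\varepsilon$, and $\lambda\I-\R$ is invertible for $|\lambda|\geq1/2+\varepsilon$.
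\end{proof}

\subsection{Proof of Theorem \ref{thm:inp}}

We need a nilpotent tridiagonal matrix that is familiar from the study of higher-order exceptional points \cite{graefe}. We include its short derivation. Indices now run from $0$ to $N$, and we put $\bSig=\diag((-1)^k)$ and $c_k=\sqrt{(k+1)(N-k)}$.

\begin{proposition}
\label{prop:spin}
Let $\Y$ be the symmetric tridiagonal matrix with $\Y_{kk}=(-1)^k(N-2k)/(N+1)$ and $\Y_{k,k+1}=c_k/(N+1)$. Then $\bSig\Y$ is nilpotent and $\|\Y\|_2\leq1$.
\end{proposition}

\begin{proof}
For a $2\times2$ matrix $\X$, let $T(\X)$ be the restriction of $\sum_{i=1}^N\I^{\otimes(i-1)}\otimes\X\otimes\I^{\otimes(N-i)}$ to the symmetric tensors. In their standard orthonormal basis, $T(\X)$ is tridiagonal with diagonal $(N-k)\X_{11}+k\X_{22}$, superdiagonal $c_k\X_{12}$, and subdiagonal $c_k\X_{21}$. The map $T$ preserves orthogonal similarity.

The matrix $\X=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ is orthogonally similar to $\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$. Hence $T(\X)$ is orthogonally similar to a nilpotent shift with weights $2c_k\leq N+1$. Finally, $(N+1)\bSig\Y$ is conjugate to $T(\X)$ by a diagonal matrix of signs.
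\end{proof}

We also use the following estimate, a consequence of $2\x^\top\Z\y\leq\|\Z\|_2^2\|\x\|_2^2+\|\y\|_2^2$. If $\M_1\preceq t\I$ with $t\geq1$, and $\M_2\preceq\ze$, then
\begin{equation}
\label{eq:block}
\lambda_{\max}\begin{pmatrix}\M_1&\Z\\\Z^\top&\M_2\end{pmatrix}\leq t+\|\Z\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:inp}]
Let $N=\lfloor\rho^2/4\rfloor$ and $\eta=N^{-1/2}$. We take $\rho$ large, and all implied constants are absolute. The observed pixels are the odd ones. Thus $\F=\bDel\bSig\bDel$ with $\bDel=\diag(1,\beta,1,\beta,\dots)$, and
\[
\beta^{-2}=1+\frac{2}{\rho-1}=1+\eta+O(\eta^2).
\]
Define
\[
\U=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix}\oplus\I,\qquad\M=\bDel^{-1}\U\Y\U\bDel^{-1}.
\]
Since $\U\bSig\U=\bSig$, the matrix $\F\M=(\bDel\U^{-1})\,\bSig\Y\,(\bDel\U^{-1})^{-1}$ is nilpotent.

The leading $2\times2$ block of $\Y$ is $\left(\begin{smallmatrix}1&\eta\\\eta&-1\end{smallmatrix}\right)+O(\eta^2)$. It follows that
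\[
\M_{00}=1+\tfrac{15}{8}\eta+O(\eta^2),\qquad\beta^2\M_{11}=-1+\tfrac{15}8\eta+O(\eta^2),\qquad\M_{01}=\tfrac{17}8\eta+O(\eta^2).
\]
Outside this block, the only nonzero entries in rows $0$ and $1$ are $\M_{02}=3\Y_{12}/4$ and $\M_{12}=5\Y_{12}/(4\beta)$. Both are positive and $O(\eta)$. On the indices $2,\dots,N$, the matrix $\M$ agrees with $\bDel^{-1}\Y\bDel^{-1}$, which is tridiagonal and has norm at most $\beta^{-2}$. In particular, $\M_{22}=1+O(\eta)$ and $\M_{33}=-1+O(\eta)$, while $\M_{23}$ and $\M_{34}$ are $O(\eta)$. Note that $\M$ is irreducible, has nonnegative off-diagonal entries, and vanishes for $|i-j|>2$.

Let $t$ be the largest eigenvalue of the principal submatrix of $\M$ on $\{0,2\}$. Then $t\geq\M_{00}>\beta^{-2}$. Apply \eqref{eq:block} to $\M$, with the second block indexed by $\{1,3\}$. The first block is the direct sum of the submatrices on $\{0,2\}$ and $\{4,\dots,N\}$, and $\|\Z\|_2=O(\eta)$. Hence
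\begin{equation}
\label{eq:top}
t\leq\lambda_{\max}(\M)\leq t+O(\eta^2).
\end{equation}
Next, apply \eqref{eq:block} to $-\M$, with the second block indexed by $\{0,2\}$. The first block now splits over $\{1\}$ and $\{3,\dots,N\}$, and is at most $\beta^{-2}\I$. Hence
\[
\lambda_{\max}(-\M)\leq\beta^{-2}+O(\eta^2)<\M_{00}\leq\lambda_{\max}(\M).
\]

Consequently, $\W_0=\frac12\big(\I+\M/\lambda_{\max}(\M)\big)$ is positive definite, nonnegative, and irreducible, with largest eigenvalue $1$. By the Perron--Frobenius theorem, this eigenvalue is simple and has a positive eigenvector $\u$. Put $\K=\diag(\u)\W_0\diag(\u)$. Then $\D=\diag(\u)^2$, and $\W=\D^{-1}\K$ is a nonsingular kernel denoiser with $\D^{1/2}\W\D^{-1/2}=\W_0$. Its PnP-ADMM operator satisfies
\[
\D^{1/2}\R\D^{-1/2}=\frac12\Big(\I+\frac{\F\M}{\lambda_{\max}(\M)}\Big),
\]
and so $\sigma(\R)=\{1/2\}$.

Finally, let $\x$ be a unit vector supported on $\{0,2\}$ with $\x^\top\M\x=t$. Since $\F\x=\x$, \eqref{eq:top} gives
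\[
\|\R\|_\D\geq\x^\top\D^{1/2}\R\D^{-1/2}\x=\frac12\Big(1+\frac{t}{\lambda_{\max}(\M)}\Big)=1-O(\rho^{-2}).\qedhere
\]
\end{proof}

\end{document}
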